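# Server-Only Federated Unlearning without an Error Floor: The Minimax Trade-off with Training Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated unlearning is most useful when the server can remove clients without contacting anyone. For linearized networks, Jin, Chen, Zhang and Li bound the distance between such a removal and retraining by three terms, none of which shrinks with further training. Later work shows that an error like their third term is unavoidable when curvature comes only from a data sample. We remove this floor with gradient queries made before the request, and we determine how many are needed. For one client, our removal is unbiased, stores one vector per client, and has mean squared error $O(1/R)$ after $R$ queries per client, in every dimension. For any $k$ of $C$ clients, with Hessian mismatch $\delta\le1/2$, gradient scale $\zeta$ and $k\le C/4$, the minimax error in high dimension is

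$$\Theta_t\!\left(\frac{\zeta^2}{CR}\Big(\frac{\delta^2k}{C}\Big)^{t}\right)\qquad\text{for }\ C^{t-1}\log C\lesssim_t R\lesssim_t C^{t},\quad t=1,\dots,k.$$

The lower bound allows adaptive randomized protocols and unlimited server memory. It also holds for arbitrary messages of one bit per parameter in place of each gradient.

## I. Introduction

Federated learning trains one model on data held by many clients, and some of that data may later have to be withdrawn. By then the clients may be offline, and the departing one may be hostile. Jin et al. [1] therefore study removal by the server alone. They linearize the network so that all losses are quadratic and train it with FedAvg, a procedure they call FLT. Their FedRemoval deletes client $c$ by a Newton step whose Hessian comes from the server's data $\mathcal D_p$. Their main theorem compares the result $\hat w_c^-$ with a retrained model $\hat w_c^r$:

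$$\mathbb E\|\hat w_c^--\hat w_c^r\|^2\le4\Delta+\frac{4\xi_{\tilde F}}{B\beta}+\frac{4\|\Delta G\|^2}{\lambda_{\min}^2(\nabla^2\mathcal L(\mathcal D_p))}.\tag{1}$$

The first two terms are the errors of FedAvg and of an inner SGD solver, and better optimization reduces them. In the third, $\Delta G$ is the difference between the retained and server Gram matrices. This term reflects missing information. The alternatives, reviewed in Supplement B, leave three gaps.

- **Surrogate curvature has a floor.** Xie, Zhang and Li [2] prove that a term of this kind is minimax optimal given only the trained model, the forget data and a retained subsample.
- **Exact statistics are large.** Exact ridge unlearning [4] has each client send a full Gram matrix or a factor of it.
- **The price of precomputation is unknown.** Training every retained model in advance takes order $C^k$ vectors per client for fixed $k$. Expansions and sketches [5]–[7] are cheaper, but we know of no matching communication lower bound.

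This leads to the following question.

> *If each client sends $R$ gradients during training and nothing afterwards, how close to retraining can the server get?*

Our method passes the Newton step along short random walks through the clients. Each visited client multiplies the current vector by its Hessian, which costs one gradient query. On a request, the server discards the parts of the walks that met a deleted client and reweights the rest.

There are three contributions.

- **A removal bound without a floor.** Under the hypotheses of [1], and for any trained model, Theorem 2 replaces (1) by the retraining run's own error plus $O(1/R)$.
- **The minimax rate for groups.** Theorem 3 gives matching upper and lower bounds. The error falls as $1/R$ and gains a further factor $\delta^2k/C$ each time $R$ passes a power of $C$, up to $C^k$.
- **A separation from broadcast training.** If all clients are queried at a common point in each round, the floor persists for $C/64$ rounds, even when the whole history is stored.

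Sec. II sets up the problem. Sec. III gives the algorithms and results. The supplement contains notation, related work and all proofs.

## II. Preliminaries

### A. Federated Quadratic Model

There are $C\ge2$ clients with weights $p_c>0$ summing to one. Up to constants, the linearized ridge losses of [1] have the form

$$\mathcal L_c(w)=\tfrac12w^\top H_cw-b_c^\top w,\qquad w\in\mathbb R^d,\qquad H_c=G(\mathcal D_c)+\mu I,$$

where $G$ is the Gram matrix of the tangent features. For $S\subsetneq[C]$, put $p(S)=\sum_{c\in S}p_c$ and

$$\mathcal L_{-S}=\sum_{j\notin S}\frac{p_j}{1-p(S)}\mathcal L_j .$$

Define $H_{-S}$ and $b_{-S}$ by the same average. The exact retrained model is $w_{-S}=H_{-S}^{-1}b_{-S}$. We write $H,b$ when $S=\emptyset$, and $-c$ for $-\{c\}$.

**Assumption (reference curvature).** The server knows $P\succ0$ and $\delta\in(0,1)$ such that $(1-\delta)P\preceq H_c\preceq(1+\delta)P$ for all $c$.

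This adds no restriction to [1]. There $\mu I\preceq H_c\preceq\beta I$, where we may take $\beta>\mu$, so $P=\frac{\beta+\mu}2I$ and $\delta=\frac{\beta-\mu}{\beta+\mu}$ always work. With representative server data, one can instead take $P=G(\mathcal D_p)+\mu I$ and any $\delta<1$ that bounds $\max_c\|G(\mathcal D_c)-G(\mathcal D_p)\|/\lambda_{\min}(P)$. Write $\|x\|_P^2=x^\top Px$.

### B. Server-Only Unlearning under Quadratic Loss

A *protocol of cost $R$* has two phases. During training, the server adaptively chooses pairs $(c,w)$ and receives $\nabla\mathcal L_c(w)$. It makes at most $CR$ such queries in expectation. It then receives a request $S$, chosen independently of its random coins, and outputs $\hat w_{-S}$ with no further query.

Given a trained model $\hat w$, define the Newton step

$$v_c=-P^{-1}\nabla\mathcal L_{-c}(\hat w).$$

When $P$ is the server Hessian, FedRemoval with an exact inner solver returns $\hat w+v_c$. Its error is

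$$\hat w+v_c-w_{-c}=(I-P^{-1}H_{-c})(\hat w-w_{-c}),$$

which is in general nonzero even after perfect training.

For minimax statements, consider all instances that satisfy the Assumption with $p_c=1/C$ and $\|P^{-1}b_c\|_P\le\zeta$. Thus $\zeta$ bounds the gradients at the origin. Define

$$\mathcal E(R,k)=\inf_{\text{protocols of cost }R}\ \sup_{\text{instances}}\ \max_{|S|\le k}\ \mathbb E\|\hat w_{-S}-w_{-S}\|_P^2 .$$

## III. Random-Walk Pipeline

In the algorithms and proofs we change variables by $w\mapsto P^{1/2}w$, so that $P=I$. In the original coordinates this amounts to applying $P^{-1}$ to each returned gradient. Put $A_c=I-H_c$, $A=I-H$ and $A_{-S}=I-H_{-S}$. All have norm at most $\delta$. Once one gradient $\nabla\mathcal L_c(x)$ is known, a query at $x+z$ yields $A_cz$.

### A. Training-Time Walks

A *walk from $z$ avoiding $T$* draws a length $\tau$ with $\Pr(\tau\ge\ell)=\delta^{\ell-1}$. Independently, it draws clients $j_1,j_2,\dots$ i.i.d. from $p$ conditioned on lying outside $T$. It records these clients and the vectors $A_{j_\ell}\cdots A_{j_1}z$ for $\ell\le\tau$. The expected number of queries is $1/(1-\delta)$.

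For a later request $S\supseteq T$, let $\rho=\frac{1-p(T)}{1-p(S)}$. The *value* of the walk is

$$W_S(z)=z+\sum_{\ell=1}^{\tau}\delta^{1-\ell}\rho^\ell\,\mathbf 1\{j_1,\dots,j_\ell\notin S\}\,A_{j_\ell}\cdots A_{j_1}z.\tag{2}$$

This is an Ulam–von Neumann estimator [8] with random Hessian products [9] and random truncation [10]. One walk serves many requests.

**Lemma 1 (walk estimator).** If $\delta\rho<1$, then $\mathbb EW_S(z)=H_{-S}^{-1}z$ and

$$\mathbb E\|W_S(z)-H_{-S}^{-1}z\|^2\le\frac{4\delta^2\rho}{(1-\delta\rho)^2}\|z\|^2 .$$

We write $\overline W_S(z)$ for the average value of $n$ independent walks.

### B. Proposed Removal

The first algorithm follows any training method, including unmodified FLT.

> **Algorithm 1 (one client).** Input: trained model $\hat w$ and budget $R$.
> 1. Query every client at $\hat w$ and form all the steps $v_c$.
> 2. For each $c$, run $n=\lfloor(1-\delta)(R-1)\rfloor$ walks from $v_c$ avoiding $\{c\}$.
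> 3. Keep only $\hat w$ and the $C$ vectors $\overline W_{\{c\}}(v_c)$.
> 4. On request $c$, return $\hat w_c^-=\hat w+\overline W_{\{c\}}(v_c)$.

For groups, we expand the retrained model in the deletion weights, as in the higher-order infinitesimal jackknife [6]. Walks then estimate the entire remainder. Terms are indexed by words $u$ over the alphabet $[C]$. The empty word is $\varnothing$, and $uc$ is $u$ followed by $c$. Let $S^{<t}$ and $S^{\le t}$ be the words over $S$ of length less than $t$ and at most $t$.

> **Algorithm 2 (groups, level $t$).** Set $J=\lceil t+t\ln C/(1-\delta)\rceil$ and $n=\lfloor(1-\delta)R/(4C^{t-1})\rfloor$.
> 1. Query every client at $0$ to learn $b_c$. Set $r_\varnothing=b$.
> 2. For each word $u$ with $|u|<t$, in order of length, compute
> $$x_u=\sum_{i=0}^{J-1}A^ir_u,\qquad z_u=A^Jr_u,$$
> $$r_{uc}=(H_c-H)x_u-\mathbf 1\{u=\varnothing\}(b_c-b)\quad\text{for all }c.$$
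> 3. For $|u|=t$, set $z_u=r_u$.
> 4. For each $|u|\le t$, run and store $n$ walks from $z_u$ with $T=\emptyset$. All walks are independent.
> 5. On request $S$, put $s=1/(C-|S|)$ and return
> $$\hat w_{-S}=\sum_{u\in S^{<t}}s^{|u|}x_u+\sum_{u\in S^{\le t}}s^{|u|}\,\overline W_S(z_u).$$

Algorithm 2 includes training: the request $S=\emptyset$ gives the trained model.

### C. Theoretical Properties

**Theorem 2 (removal versus retraining).** Let the weights $p_c$ be arbitrary and let $R\ge4/(1-\delta)$. Let $\hat w$ and $\hat w_c^r$ be any trained and retrained models, jointly independent of the walks' coins. Algorithm 1 has cost $R$, satisfies $\mathbb E[\hat w_c^-\mid\hat w]=w_{-c}$, and

$$\mathbb E\|\hat w_c^--\hat w_c^r\|_P^2\le\mathbb E\|\hat w_c^r-w_{-c}\|_P^2+\frac{8\delta^2}{(1-\delta)^3R}\,\mathbb E\|v_c\|_P^2.\tag{3}$$

If retraining takes $R$ steps $w\leftarrow w-P^{-1}\nabla\mathcal L_{-c}(w)$ from $w^0$, the first term is at most $\delta^{2R}\|w^0-w_{-c}\|_P^2$.

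The first term belongs to the retraining run alone. The second contains both the training error and the curvature mismatch, and it vanishes as $R$ grows. We keep the size of the Newton step explicit, whereas the proof of (1) absorbs a gradient norm into a constant.

With $P=\frac{\beta+\mu}2I$, no server data are needed. For $R\ge4\beta/\mu$ the theorem gives

$$\mathbb E\|\hat w_c^--w_{-c}\|^2\le\frac{8\beta}{\mu^3R}\,\mathbb E\|\nabla\mathcal L_{-c}(\hat w)\|^2 .$$

Nothing is lost when FedRemoval is already accurate. Given $\hat w$, suppose its squared error to $w_{-c}$ is at most $E_0$, and let $E_1$ be our variance bound. By unbiasedness, mixing the two outputs with weight $E_0/(E_0+E_1)$ on ours gives mean squared error at most $E_0E_1/(E_0+E_1)$.

**Theorem 3 (minimax removal error).** Let $1\le t\le k\le C/2$.

**(a) Upper bound.** Suppose $k\le(1-\delta)C/2$ and $R\ge6JC^{t-1}$. In every dimension, Algorithm 2 has cost $R$, is unbiased for each $|S|\le k$, and achieves

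$$\mathcal E(R,k)\le\frac{256}{(1-\delta)^3}\left(\frac{16\,\delta^2k}{(1-\delta)^2C}\right)^{t}\frac{\zeta^2}{CR}.$$

**(b) Lower bound.** Suppose $d\ge C^t$ and $C^{t-1}\le R\le\frac1{288}\big(\frac C{4t}\big)^t$. Then

$$\mathcal E(R,k)\ge10^{-4}\left(\frac{\delta^2k}{128\,t^3C}\right)^{t}\frac{\zeta^2}{CR}.$$

The same bound holds for *bit protocols*. In these, server messages are free, and clients interactively upload arbitrary functions of their data and the transcript, totalling at most $CRd$ bits in expectation.

**(c) Broadcast protocols.** Suppose $d\ge C$. A gradient protocol with at most $C/64$ rounds, each querying all clients at one common point, has worst-case error at least $\delta^2\zeta^2k/(1024\,C^2)$.

For fixed $t$ and $\delta$ bounded away from one, (a) and (b) match in all of $\zeta,\delta,k,C,R$.

For one deletion and $\log C\lesssim R\lesssim C$, the minimax error is $\Theta(\delta^2\zeta^2/(C^2R))$. Algorithm 1 attains this rate with one stored vector per client (Supplement C3). By (c), every broadcast protocol is worse by a factor of order $R$. This includes any removal rule applied to the history of full-batch FedAvg with one local step.

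Beyond $R\approx C^k$ the decay is geometric by the obvious method. At cost $1+2\nu C^k$, the server can store $\sum_{i<\nu}A_{-S}^ib_{-S}$ for every $|S|\le k$. The squared error is then at most $\delta^{2\nu}\zeta^2/(1-\delta)^2$. For fixed $k$, part (b) with $t=k$ shows that order $C^k$ is necessary to reach this regime.

### D. Analysis

- **Communication.** There is none after a request. FLT uploads a full local gradient in every round, but FedRemoval uses only the last. If $R$ is the number of FLT rounds, Algorithm 1 can replace those uploads by its own. Expected upload is then unchanged and download doubles.
- **Rounds.** With equal weights, let the $C$ walks in one repetition of Algorithm 1 share their length. At step $\ell$, send walk $c$ to client $c+o_\ell\bmod C$, with $o_\ell$ uniform on $\{1,\dots,C-1\}$. Each walk keeps its law, and each client gets one query per round. The expected number of added rounds is at most $R$. Otherwise $R$ measures average volume.
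- **Storage and computation.** Algorithm 1 keeps one vector per client, as FedRemoval does. Algorithm 2 keeps $O(CR)$ vectors in expectation. Both use one server-side solve with $P$ per query.
- **Hostile targets.** In Algorithm 1, the output for $c$ depends on that client's messages only through $\hat w$. Theorem 2 therefore holds whatever the target sends.
- **Scope.** The upper bounds assume exact gradients and arithmetic. The lower bounds are worst-case over ridge problems with real responses. As in [1], the certificate bounds a distance between weights. It is not a privacy guarantee for the queries or the stored state.

## IV. Conclusion

The curvature term in (1) can be removed before any deletion is requested, at a cost in gradient queries that does not depend on the dimension. Theorem 3 gives the optimal trade-off for single clients and for groups. It leaves open the logarithmic windows around the powers of $C$, the sharp dependence on $t$ and $1-\delta$, and the least storage needed for groups.

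# Supplementary Material

## A. Notation Table

| Symbol | Meaning |
|---|---|
| $C,\ k,\ d$ | numbers of clients, deletions and parameters |
| $R$ | expected queries per client, averaged over clients |
| $P,\ \delta,\ \zeta$ | reference curvature, mismatch, gradient scale |
| $w_{-S},\ \hat w_{-S}$ | exact retrained model, protocol output |
| $\overline W_S(z)$ | average value of $n$ walks from $z$ |
| $t,\ J$ | expansion level, iterations per linear solve |

## B. Related Work

| Method | Upload per client | Squared error to $w_{-S}$ |
|---|---|---|
| FedRemoval [1] | $O(R)$ vectors | does not vanish with $R$ |
| Sufficient statistics [4] | Gram matrix or its factor | zero |
| All retained models in advance | $O(\nu C^k)$ vectors | geometric in $\nu$ |
| This paper | $R$ vectors | $\Theta_t\big((\delta^2k/C)^t\zeta^2/(CR)\big)$ |

1. **Newton removal.** The approach goes back to [11], and to [12] for linearized networks. The papers [1]–[3] take curvature from surrogate data or a subsample. Our upper bounds do not conflict with the lower bound of [2], whose estimators cannot make queries during training.

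2. **Precomputation.** Qiao et al. [5] store one correction per sample. Giordano et al. [6] use higher-order expansions in the data weights. Gunn [7] sketches such expansions in random directions, with overhead $\tilde O(1/\varepsilon^2)$ for prediction error $\varepsilon$. That is the closest precedent for a Monte Carlo rate. These works are centralized.

3. **Randomized inversion.** The ingredients of (2) are classical [8]–[10], and stochastic Hessian inversion is used for unlearning in [13]. Discarding computations that touched deleted data is the idea behind sharding [14]. What we add is a decomposition that lets walks run before the request serve every group at the optimal rate.

4. **Lower bounds.** Earlier unlearning bounds concern prescribed observations [2], [15] or memory [16]. The communication bounds in [17], [18] concern a single minimizer. Our hard instance is new to our knowledge. Its analysis uses standard tools: conditioning of Haar matrices [19], Gaussian comparison [20], and the rectangle property [21].

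## C. Weight Difference Bounds

### 1) Conventions

Throughout, $P=I$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. A Haar matrix is a uniformly random orthogonal matrix.

### 2) Technical lemmas

**Proof of Lemma 1.** For one sampled client $j$,

$$\mathbb E[\rho\mathbf 1\{j\notin S\}A_j]=A_{-S},\qquad\mathbb E[\rho^2\mathbf 1\{j\notin S\}]=\rho .$$

Let $X_\ell$ be the $\ell$th summand of (2), set to zero if $\tau<\ell$. By independence, $\mathbb EX_\ell=A_{-S}^\ell z$ and

$$\mathbb E\|X_\ell\|^2\le\delta^{\ell-1}\,\delta^{2-2\ell}\,\rho^\ell\,\delta^{2\ell}\|z\|^2=\delta(\delta\rho)^\ell\|z\|^2 .$$

By Minkowski's inequality, $\sum_\ell X_\ell$ converges in $L^2$ and has norm at most $\delta\sqrt\rho\,\|z\|/(1-\sqrt{\delta\rho})$. Hence $\mathbb EW_S(z)=\sum_{\ell\ge0}A_{-S}^\ell z=H_{-S}^{-1}z$. The variance is at most $\mathbb E\|\sum_\ell X_\ell\|^2$. The inequality $1-\sqrt x\ge(1-x)/2$ finishes the proof. ∎

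**Lemma 4 (Haar moment bound).** For a $d'\times d'$ Haar matrix $O$ and any fixed $X$,

$$\mathbb Ee^{\langle X,O\rangle}\le e^{3\|X\|_F^2/(2d')}.$$

*Proof.* Write a standard Gaussian matrix in polar form $Z=OQ$. Then $O$ is Haar and independent of $Q$, and $\mathbb EQ=\lambda I$ by rotation invariance. A uniformly chosen singular value $\theta$ of $Z$ satisfies

$$\mathbb E\theta=\lambda,\qquad\mathbb E\theta^2=d',\qquad\mathbb E\theta^4=d'(2d'+1)\le3d'^2 .$$

Hölder's inequality gives $\lambda^2\ge(\mathbb E\theta^2)^3/\mathbb E\theta^4\ge d'/3$. Since $O=\mathbb E[Z\mid O]/\lambda$, Jensen's inequality gives $\mathbb Ee^{\langle X,O\rangle}\le e^{\|X\|_F^2/(2\lambda^2)}$. ∎

**Lemma 5 (what a transcript reveals).** Let $O_1,\dots,O_m$ be independent $d'\times d'$ Haar matrices. Consider an adaptive procedure making at most $N$ observations in expectation. Let $\Pi$ be its transcript together with all its coins. In both cases below, the $O_g$ are independent given $\Pi$.

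(i) If each observation is a product $O_gx$ or $O_g^\top x$, then $\sum_g\mathbb E\|\mathbb E[O_g\mid\Pi]\|_F^2\le N$.

(ii) If each observation is one bit computed from a single $O_g$ and the past, this sum is at most $6N\ln2/d'$.

*Proof.* Fix the coins and average over them at the end. The procedure stops almost surely.

(i) We claim the following at every step, conditionally on the past. The matrices are independent. Each $O_g$ is known on a known subspace $K_g$, and it is a uniform isometry from $K_g^\perp$ onto $(O_gK_g)^\perp$.

Initially $K_g=\{0\}$. The next index $g$ and vector $x$ are determined by the past. The product $O_gx$ reveals exactly the image of the component of $x$ in $K_g^\perp$. A uniform isometry conditioned on the image of one vector is uniform between the orthogonal complements. So the claim persists after adding $x$ to $K_g$. For $O_g^\top x$, apply the same argument to the inverse and add $O_g^\top x$ to $K_g$. The other matrices are unaffected.

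The uniform part has mean zero, so $\|\mathbb E[O_g\mid\Pi]\|_F^2=\dim K_g$. Each observation raises $\sum_g\dim K_g$ by at most one.

(ii) Each bit constrains one matrix. The inputs that produce a given transcript $\pi$ therefore form a product set $\prod_gF_g$, which gives conditional independence. Let $\bar O_g=\mathbb E[O_g\mid O_g\in F_g]$. By Jensen's inequality and Lemma 4,

$$\langle X,\bar O_g\rangle\le\ln\mathbb E[e^{\langle X,O_g\rangle}\mid F_g]\le\frac{3\|X\|_F^2}{2d'}+\ln\frac1{\Pr(F_g)}.$$

Taking $X=d'\bar O_g/3$ and summing over $g$ gives

$$\sum_g\|\bar O_g\|_F^2\le\frac6{d'}\ln\frac1{\Pr(\pi)}.$$

Complete transcripts form a prefix-free code, so their entropy in nats is at most $\ln2$ times their expected length. ∎

### 3) Upper bounds

**Proof of Theorem 2.** The expected number of queries is $C+Cn/(1-\delta)\le CR$. Also $n\ge(1-\delta)R-2\ge(1-\delta)R/2$.

Condition on $\hat w$ and $\hat w_c^r$. Since $v_c=H_{-c}(w_{-c}-\hat w)$, Lemma 1 with $T=S=\{c\}$ and $\rho=1$ shows that $\hat w_c^-$ has mean $w_{-c}$. Its variance is at most

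$$\frac{4\delta^2\|v_c\|^2}{(1-\delta)^2n}\le\frac{8\delta^2\|v_c\|^2}{(1-\delta)^3R}.$$

Expand $\|(\hat w_c^--w_{-c})-(\hat w_c^r-w_{-c})\|^2$. The cross term has mean zero, which proves (3). Each retraining step multiplies the error by $A_{-c}$, which proves the last claim. ∎

**Proof of Theorem 3(a).**

*Cost.* For a word $u$ with $|u|<t$, query all clients successively at $A^ir_u$ for $i=0,\dots,J-1$. The answers give $x_u$, $z_u$ and every $H_cx_u$. There are at most $2C^{t-1}$ such words. Steps 1 and 2 therefore use at most $C(1+2JC^{t-1})\le3JC^t\le CR/2$ queries.

There are at most $2C^t$ words of length at most $t$. The walks thus use at most $2C^tn/(1-\delta)\le CR/2$ queries in expectation. Since $(1-\delta)R/(4C^{t-1})\ge\frac32\ln C>1$, we also have

$$n\ge\frac{(1-\delta)R}{8C^{t-1}}.\tag{4}$$

*Unbiasedness.* With equal weights,

$$H_{-S}=H-s\sum_{c\in S}(H_c-H),\qquad b_{-S}=b-s\sum_{c\in S}(b_c-b).$$

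Let $\bar w=\sum_{u\in S^{<t}}s^{|u|}x_u$. For $|u|<t$ we have $Hx_u=(I-A^J)r_u=r_u-z_u$. By the definition of $r_{uc}$,

$$b_{-S}-H_{-S}\bar w=\sum_{u\in S^{\le t}}s^{|u|}r_u-\sum_{u\in S^{<t}}s^{|u|}Hx_u=\sum_{u\in S^{\le t}}s^{|u|}z_u.\tag{5}$$

Thus $w_{-S}=\bar w+\sum_{u\in S^{\le t}}s^{|u|}H_{-S}^{-1}z_u$. Here $\rho=C/(C-|S|)\le2/(1+\delta)$, so $1-\delta\rho\ge(1-\delta)/(1+\delta)$. Lemma 1 applies and gives $\mathbb E\hat w_{-S}=w_{-S}$.

*Variance.* The $z_u$ are deterministic and the walks are independent. Lemma 1 gives

$$\mathbb E\|\hat w_{-S}-w_{-S}\|^2\le\frac{16\delta^2}{(1-\delta)^2n}\sum_{u\in S^{\le t}}s^{2|u|}\|z_u\|^2.\tag{6}$$

Put $\gamma=2/(1-\delta)$. We have $\|r_\varnothing\|\le\zeta$, $\|x_u\|\le\|r_u\|/(1-\delta)$ and $\|H_c-H\|\le2\delta$. Hence $\|r_c\|\le\gamma\delta\zeta+2\zeta=\gamma\zeta$. By induction, $\|r_u\|\le\gamma^i\delta^{i-1}\zeta$ for $|u|=i\ge1$.

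Since $\ln(1/\delta)\ge1-\delta$, the choice of $J$ gives $\delta^J\le(\delta/C)^t$. So $\|z_u\|\le(\delta/C)^t\gamma^i\zeta$ for $|u|=i<t$.

The weights $s^{2i}$ of the words of length $i$ over $S$ sum to $(|S|s^2)^i\le(4k/C^2)^i\le1$. The sum in (6) is therefore at most

$$\zeta^2\Big(\frac\delta C\Big)^{2t}\sum_{i<t}\gamma^{2i}+\zeta^2\Big(\frac{4k\gamma^2}{C^2}\Big)^t\delta^{2t-2}\le2\zeta^2\Big(\frac{4k\gamma^2}{C^2}\Big)^t\delta^{2t-2}.$$

Substituting this and (4) into (6) proves the bound. ∎

*Optimality of Algorithm 1.* Take $t=1$ and train $\hat w=x_\varnothing$ at cost $1+J$. By (5), $v_c=z_\varnothing+r_c/(C-1)$, so $\|v_c\|\le3\gamma\zeta/C$. For $\delta$ bounded away from one, Theorem 2 then gives error $O(\delta^2\zeta^2/(C^2R))$.

### 4) The hard instance

The instance has a public part and a hidden part. The public part sends each request to a direction in a space of dimension about $C^t$. The hidden part acts on that space, and the server must learn it before the direction is known.

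Set

$$a=\Big\lfloor\frac C{2t}\Big\rfloor\ge\frac C{4t},\qquad h=\Big\lfloor\frac kt\Big\rfloor\ge\frac k{2t},\qquad D=a^t,\qquad\epsilon=\frac\delta{4\sqrt t}.$$

Then $1\le h\le a$. Decompose $\mathbb R^d=V_1\oplus\dots\oplus V_{t+1}$, where $V_i=(\mathbb R^a)^{\otimes i}$ for $i\le t$. Since $tD\le C^t/2\le d/2$, the last block has dimension $d'\ge d/2\ge D$. Maps between blocks are extended by zero.

*Public part.* Pair up the clients, leaving at most one unpaired. Label $ta$ of the pairs by $(i,j)\in[t]\times[a]$, and their members by $(i,j,\pm)$.

- Client $(1,j,\pm)$ has $b_c=\pm\zeta e_j\in V_1$. All other clients have $b_c=0$.
- For $i\ge2$, client $(i,j,\pm)$ has the map $N_c:V_{i-1}\to V_i$ given by $N_cx=\pm x\otimes e_j$. All other clients have $N_c=0$.

*Hidden part.* Fix an integer $1\le m\le C/2$. Distribute all pairs as evenly as possible among $m$ groups, and put any unpaired client in the first. Group $g$ receives an independent Haar matrix $O_g$ on $V_{t+1}$. Let $Y_g:V_t\to V_{t+1}$ be a fixed isometric embedding followed by $O_g$. A client $c$ in group $g$ has

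$$H_c=I-\epsilon\,(N_c+N_c^\top+Y_g+Y_g^\top).$$

Then $\|H_c-I\|\le4\epsilon\le\delta$, so every realization is admissible. It is also a ridge problem. For $0<\mu<1-\delta$, give client $c$ the $d$ samples with design $X_c=\sqrt d\,(H_c-\mu I)^{1/2}$ and responses $d\,X_c^{-1}b_c$.

*Request.* Independently for each $i\in[t]$, choose $h$ of the $a$ pairs $(i,\cdot)$ uniformly, and delete a uniformly chosen member of each. The resulting $S$ has size $th\le k$ and is independent of everything else.

Let $\xi_i$ be the sum of $\pm e_j$ over the retained clients $(i,j,\pm)$. Intact pairs cancel, so $\|\xi_i\|^2=h$ and $\mathbb E\xi_i\xi_i^\top=(h/a)I$. The vectors $\phi_i=h^{-i/2}\xi_1\otimes\dots\otimes\xi_i$ have unit norm, and

$$\mathbb E\,\phi_t\phi_t^\top=I/D.\tag{7}$$

Let $q_g$ be the fraction of retained clients that lie in group $g$, and let $\bar Y=\sum_gq_gY_g$. Then $\|\bar Y\|\le1$. Every pair keeps a member, so

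$$q_g\ge\frac1C\Big\lfloor\frac C{2m}\Big\rfloor\ge\frac1{4m}.\tag{8}$$

Finally, put $\sigma=\sqrt h/(C-th)$ and $\Lambda_i=\zeta\epsilon^{i-1}\sigma^i$. Note that $\sqrt h/C\le\sigma\le1$.

**Lemma 6 (the retrained model).** The blocks $w_1,\dots,w_{t+1}$ of $w_{-S}$ satisfy

$$w_{t+1}=\epsilon\bar Yw_t,\qquad\|w_t-\Lambda_t\phi_t\|\le\Lambda_t/15 .$$

*Proof.* The first identity is the last block of the equation $w_{-S}=b_{-S}+A_{-S}w_{-S}$.

Set $V_0=\mathbb R$ and $y_0=\phi_0=1$. Let $U_i:V_{i-1}\to V_i$ be the isometry $x\mapsto x\otimes\xi_i/\sqrt h$, so that $\phi_i=U_i\phi_{i-1}$. The retained average of the $N_c$ is $\sigma\sum_{i=2}^tU_i$, and $b_{-S}=\zeta\sigma\phi_1$. With $y_i=w_i/\Lambda_i$, the other blocks of the equation read

$$y_i=U_iy_{i-1}+\epsilon^2\sigma^2U_{i+1}^\top y_{i+1}\quad(1\le i<t),\qquad y_t=U_ty_{t-1}+\epsilon^2\bar Y^\top\bar Yy_t .$$

Let $\eta=\max_{i\le t}\|y_i-\phi_i\|$. Each equation gives

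$$\|y_i-\phi_i\|\le\|y_{i-1}-\phi_{i-1}\|+\epsilon^2(1+\eta).$$

Hence $\eta\le t\epsilon^2(1+\eta)\le(1+\eta)/16$, so $\eta\le1/15$. ∎

**Lemma 7 (error from unlearned curvature).** Let the output be a function of $(\Pi,S)$, where $S$ is independent of $(\Pi,Y_1,\dots,Y_m)$. Suppose the $Y_g$ are independent given $\Pi$, with conditional means $M_g$, and that $\sum_g\mathbb E\|M_g\|_F^2\le mD/8$. Then

$$\mathbb E\|\hat w_{-S}-w_{-S}\|^2\ge\frac{\epsilon^2\Lambda_t^2}{64m}.$$

*Proof.* Let $\hat w_i$ be the blocks of the output. Project $\hat w_t$ onto the ball of radius $\Lambda_t/15$ about $\Lambda_t\phi_t$. This ball depends only on $S$ and contains $w_t$, so the error does not increase. We may therefore assume that $\hat w_t$ lies in it.

By Lemma 6,

$$\hat w_{t+1}-\epsilon\bar Y\hat w_t=(\hat w_{t+1}-w_{t+1})-\epsilon\bar Y(\hat w_t-w_t).$$

The squared norm of this vector is at most $2\|\hat w_{-S}-w_{-S}\|^2$.

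Given $(\Pi,S)$, the output and the $q_g$ are fixed, and the $Y_g$ are independent isometries. A second moment is at least the variance, so

$$2\,\mathbb E\big[\|\hat w_{-S}-w_{-S}\|^2\mid\Pi,S\big]\ge\epsilon^2\sum_gq_g^2\big(\|\hat w_t\|^2-\|M_g\hat w_t\|^2\big).$$

Since $\|M_g\|\le1$, each bracket is nonnegative, and (8) lets us replace $q_g^2$ by $1/(16m^2)$. Each bracket is also at least

$$\Lambda_t^2\Big(\big(\tfrac{14}{15}\big)^2-\tfrac2{225}-2\|M_g\phi_t\|^2\Big)\ge\Lambda_t^2\Big(\tfrac34-2\|M_g\phi_t\|^2\Big).$$

By (7) and the independence of $S$, we have $\mathbb E\|M_g\phi_t\|^2=\mathbb E\|M_g\|_F^2/D$. Taking expectations gives

$$2\,\mathbb E\|\hat w_{-S}-w_{-S}\|^2\ge\frac{\epsilon^2\Lambda_t^2}{16m^2}\Big(\frac{3m}4-\frac m4\Big)=\frac{\epsilon^2\Lambda_t^2}{32m}.\qquad∎$$

### 5) Main lower bounds

The worst-case error is at least the average error over the random instance and request above. We include in $\Pi$ all coins of the protocol, including those used at removal.

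**Proof of Theorem 3(b).** Take $m=\lceil72CR/D\rceil$. Since $CR\ge C^t\ge D$ and $R\le D/288$,

$$m\le144\,CR/D\le C/2 .$$

A gradient query to a client in group $g$ can be answered from public information, one product with $O_g$ and one with $O_g^\top$. Reveal both products. Because $Y_g$ is a restriction of $O_g$, Lemma 5(i) gives $\sum_g\mathbb E\|M_g\|_F^2\le2CR$.

For a bit protocol, each client's data are a function of one $O_g$. Lemma 5(ii) and $d'\ge d/2$ bound the same sum by $12\ln2\cdot CR\le9CR$.

In both cases the sum is at most $9CR\le mD/8$. By Lemma 7, the error is at least

$$\frac{\epsilon^2\Lambda_t^2D}{9216\,CR}=\frac{\zeta^2(\epsilon^2\sigma^2a)^t}{9216\,CR}.$$

The claim follows from

$$\epsilon^2\sigma^2a\ge\frac{\delta^2}{16t}\cdot\frac k{2tC^2}\cdot\frac C{4t}=\frac{\delta^2k}{128\,t^3C}.\qquad∎$$

**Proof of Theorem 3(c).** Take $t=m=1$, so that $h=k$ and $D\ge C/4$. All $C$ answers in a broadcast round are determined by the same two products. Lemma 5(i) gives $\mathbb E\|M_1\|_F^2\le C/32\le D/8$. By Lemma 7, the error is at least

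$$\frac{\epsilon^2\zeta^2\sigma^2}{64}\ge\frac{\delta^2\zeta^2k}{1024\,C^2}.\qquad∎$$
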